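# Supporting Read/Write Applications with Uninterruptible I/O: The Exact Utilization Bound for Light Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Liu showed that global EDF loses no utilization to I/O once the reads and writes of a job are made independent of its computation. Their scheduler pauses an I/O operation whenever the job regains a processor. We ask what remains of this result if a started operation must run to completion.

We consider implicit-deadline sporadic tasks on $m$ processors, with no contention for I/O devices and with suspension ratios at most a fixed $v<1$. The subset sums of a task's operation lengths determine a number $F_i$, at most its period, that takes the place of the period. A deterministic online scheduler meets all deadlines if $\sum_i C_i/F_i\le m-O_v(mU_{max})$, where $C_i$ is the computation time and $U_{max}$ is the largest task utilization. No larger number can replace $F_i$, even for a clairvoyant scheduler, and a loss linear in $U_{max}$ is unavoidable.

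Consequently, as $U_{max}\to0$, tasks with read length $R$, write length $W$ and period $T$ have utilization bound $m$ exactly when $\max(R,W)\le T/2$ and $R+W+\min(R,W)\le T$. The constant in the general test is large. For harmonic periods and suspension ratios at most $1/2$, a simple rule schedules total utilization up to $m-(4m+8)U_{max}$.

## 1. Introduction

A real-time task that accesses an I/O device is suspended until the transfer ends, and hard deadlines make such suspensions expensive. Tong and Liu [1] found a way around this cost for tasks that read, compute and then write. Under their I/O placement, each job writes the output of its predecessor and reads the input of its successor, so its three phases can run in any order. Their scheduler, GEDF-R/W, performs a job's I/O while the job is preempted. It meets all deadlines if the total utilization satisfies $U_{sum}\le m-(m-1)U_{max}$. This is the density test [2] for global earliest-deadline-first (GEDF) scheduling without I/O.

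The result also uses a second freedom. When a preempted job regains a processor, its I/O stops and is continued later. A blocking read or write call does not behave in this way.

For example, take $n>m$ identical tasks with period $T$, released together, each with one uninterruptible operation of length $T/2$. If jobs start their I/O when first preempted, then $n-m$ of them are suspended throughout $[0,T/2)$. A deadline is missed as soon as $U_{sum}>m/2+mU_{max}$. A better schedule lets half of the jobs compute first. If the operations have length $0.6T$, however, no job can compute during $[0.4T,0.6T)$ in any valid schedule.

We therefore ask: *when is uninterruptible I/O still free, and what does it cost otherwise?* We answer this exactly for light tasks, that is, in the limit of small per-task utilizations.

**Overview.** The literature on self-suspension is surveyed in [3]. In the dynamic model, the scheduler has no control over suspensions [4, 5, 6]. All jobs may then suspend on release, so no test for that model can accept identical tasks with suspension ratio $V$ beyond utilization $m(1-V)$. For segmented tasks, a common approach reserves a fixed part of each period for the suspension [7, 8]. With one operation per job, this has the same ceiling (Theorem 5).

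Jobs with several alternative intervals have been studied as a throughput problem [9]. The closest work is [1], and we know of no earlier analysis of its flexible suspension pattern with uninterruptible operations. We borrow the forced-demand analysis of GEDF [10, 11], greedy balancing as in the chairman assignment problem [12], and derandomization by exponential potentials [13].

**Contributions.** All results concern implicit-deadline sporadic tasks without I/O contention.

- For suspension ratios at most $1/2$, and at most $k$ distinct periods in any interval $[x,2x)$, one counter per period suffices when $U_{sum}\le m-(4m-4+12k)U_{max}$ (Theorem 1).
- For arbitrary periods, any number of operations, and suspension ratios at most $v<1$, an online scheduler succeeds when $\sum_i C_i/F_i\le m-O_v(mU_{max})$ (Theorem 2). The loss depends on neither the number of tasks nor the range of the periods.
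- The numbers $F_i$ are optimal, which gives the exact utilization bound for light tasks (Theorem 3). For fixed $m$, the linear dependence on $U_{max}$ is optimal as well (Theorem 4).

**Organization.** Sec. 2 gives the model. Secs. 3 and 4 present the two schedulers and their tests. Sec. 5 works out the read-write case, Sec. 6 proves tightness, and Sec. 7 lists what remains open.

## 2. System Model

**Task model.** There are $m$ identical processors and $n$ independent sporadic tasks. Task $\tau_i$ releases jobs at nonnegative times, at least $T_i$ apart. A job released at $r$ must complete all of its work within $[r,r+T_i)$. This work consists of at most $C_i>0$ units of preemptive computation and a list of I/O operations, possibly empty, with lengths $s_{i,1},\dots,s_{i,q_i}$.

The scheduler chooses the order and the start times of the operations. A started operation cannot be interrupted, and the job does nothing else meanwhile. If an operation ends early, the job waits out its stated length. As in [1], operations of different jobs do not delay one another. A read-write task under the placement of [1] has $q_i=2$.

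Let $S_i=\sum_l s_{i,l}$, and call $\sigma_i=T_i-S_i\ge C_i$ the *slack*. The utilization is $U_i=C_i/T_i$, and the suspension ratio is $V_i=S_i/T_i$. We write $U_{sum}$ and $U_{max}$ for the sum and the maximum of the $U_i$. The *shape* of a task is the list of ratios $s_{i,l}/T_i$.

Time is continuous, and $|X|$ denotes the length of a set $X$. Discrete time is treated at the end of Sec. 4. A job $J$ inherits the parameters of its task, written $C_J$, $T_J$, and so on.

**Definition 1.** For a set $A$ of operations of $\tau_i$, with total length $s(A)$, the *gap* of $A$ is $[s(A),\,s(A)+\sigma_i)$. The *free set* of $\tau_i$ is the union of all its gaps, and $F_i$ is the length of this set. The gaps and the free set of a job are those of its task, shifted by its release time. Let
$$U^*_{sum}=\sum_i C_i/F_i .$$

**Lemma 1.** A job that meets its deadline computes only within its free set.

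*Proof.* Suppose the job is released at $r$ and computes at $t$. Some set $A$ of its operations is complete at $t$, and the others have not started. Hence $t\ge r+s(A)$ and $t+S_i-s(A)<r+T_i$, so $t$ lies in the gap of $A$. ∎

**Scheduling algorithm.** Both of our schedulers give each job a *compute window* $[x,y)$ inside one of its gaps, say the gap of $A$. The operations in $A$ run back to back and end by $x$. The other operations run back to back from the end of the gap. The window can therefore be chosen as late as time $x-s(A)$.

The computations are scheduled by GEDF, with $x$ as the release time and $y$ as the deadline. Ties are broken in a fixed order. If every computation ends within its window, then every job meets its deadline.

## 3. Supporting Applications with Moderate I/O

### 3.1 Demand-based Analysis Technique

Fix a number $\Delta>0$ such that $C_J\le\Delta(y-x)$ for every job $J$ with compute window $[x,y)$.

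**Definition 2.** Let $I=[a,b)$, and write $z^+=\max(z,0)$. The *forced demand* of $J$ in $I$ is
$$f_J(I)=\begin{cases}\big(C_J-\Delta\,(a-x)^+\big)^+&\text{if } y\le b,\\ 0&\text{otherwise.}\end{cases}$$
The *share* $g_J(I)$ is $C_J/F_J$ times the length of the part of $J$'s free set that lies in $I$. The *excess* of a set of jobs in $I$ is the sum of $f_J(I)-g_J(I)$ over the set.

The free sets of the jobs of one task are disjoint, so
$$\sum_J g_J(I)\le U^*_{sum}|I|. \tag{1}$$

**Lemma 2.** Suppose that the excess of the set of all jobs is at most $\varepsilon|I|$ in every interval $I$. If $U^*_{sum}\le m-(m-1)\Delta-\varepsilon$, then every computation ends within its window.

Given (1), this is the known forced-demand argument [10, 11]. The appendix proves it in the form needed here.

### 3.2 Analysis for Suspension Ratios up to One Half

Assume $V_i\le1/2$ for all $i$. The first half of a period then lies in the gap of the empty set, and the second half lies in the gap of the set of all operations. In particular, $F_i=T_i$ and $U^*_{sum}=U_{sum}$.

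**Definition 3.** The *halving rule* keeps a counter $Z$, initially zero, for each distinct period. When a job $J$ is released, it consults the counter of its period. If $Z\le0$, its compute window is the first half of its period, and $Z$ increases by $C_J$. Otherwise its window is the second half, and $Z$ decreases by $C_J$.

The counter of period $T$ always satisfies $|Z|\le U_{max}T$. We take $\Delta=4U_{max}$.

**Lemma 3.** The excess in $I$ of the jobs with period $T$ is at most $U_{max}\min(2T,4|I|)$. It is at most zero if $T\ge4|I|$.

*Proof.* Let $I=[a,b)$. If a job with window $[x,y)$ has $f_J(I)>0$, then $y\le b$ and $a-x<C_J/\Delta\le T/4$. Hence $|I|>T/4$, which proves the second claim.

For the first claim, let $\psi$ equal $1$ on $[0,T/2)$, $-1$ on $[T/2,T)$, and $0$ elsewhere. Define
$$\theta(r)=\frac1T\int_a^b\psi(t-r)\,dt .$$
The function $\theta$ is a difference of two tent functions of height $1/2$, so its total variation is at most $2$. Since $\psi$ has total variation $4$, the total variation of $\theta$ is also at most $4|I|/T$.

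Because $\Delta\ge 2C_J/T$, we have $f_J(I)\le (2C_J/T)\,|[x,y)\cap I|$. A job released at $r$ therefore satisfies
$$f_J(I)-g_J(I)\le\pm C_J\,\theta(r),$$
where $\pm C_J$ is the change that it makes to the counter.

Let $r_1\le\dots\le r_N$ be the releases before $b$, in the order processed. Later jobs contribute nothing. Let $Z_l$ be the counter after the $l$th release, with $Z_0=0$. Put $r_{N+1}=b$, so that $\theta(r_{N+1})=0$. The excess is at most
$$\sum_{l=1}^N(Z_l-Z_{l-1})\,\theta(r_l)=\sum_{l=1}^N Z_l\big(\theta(r_l)-\theta(r_{l+1})\big).$$
This is at most $U_{max}T$ times the total variation of $\theta$. ∎

**Theorem 1.** Suppose that $V_i\le 1/2$ for all $i$, and that every interval $[x,2x)$ contains at most $k$ distinct periods. The halving rule meets all deadlines if
$$U_{sum}\le m-(4m-4+12k)\,U_{max}.$$

*Proof.* Fix $I$ and apply Lemma 3. Periods of at least $4|I|$ contribute no positive excess. Periods in $[2|I|,4|I|)$ contribute at most $4kU_{max}|I|$. For each $j\ge0$, periods in $[2^{-j}|I|,2^{1-j}|I|)$ contribute at most $2^{2-j}kU_{max}|I|$. The total is at most $12kU_{max}|I|$, and Lemma 2 applies. ∎

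**Compared to fixed placements.** Harmonic periods have $k=1$. Take $m=4$ and identical tasks with one operation of length $T/2$. Theorem 1 accepts utilization $2.8$ when $U_{max}=0.05$, and $3.76$ when $U_{max}=0.01$. No fixed placement and no analysis for the dynamic model can accept more than $2$.

## 4. Supporting General Applications

We now allow arbitrary periods and operations, and assume only that $V_i\le v<1$. Set
$$h=\Big\lceil\frac1{1-v}\Big\rceil,\qquad \rho=\max_i\frac{C_i}{\sigma_i}\le\frac{U_{max}}{1-v},\qquad \Delta=64\rho .$$
Note that $T_i\le h\sigma_i$.

The halving rule balances jobs whose windows are translates of each other. In general, no two tasks need have the same windows. Trimming the windows to a coarse grid would waste a constant fraction of the capacity, while a fine grid would create too many counters.

We instead group the jobs by a coarse grid and split the work between two kinds of jobs. Some jobs are placed on release and cover the ragged ends of the group's windows. The others wait briefly and then restore the balance.

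### 4.1 Pieces and Groups

**Lemma 4.** The free set of $\tau_i$ can be partitioned into at most $\min(2h,2^{q_i})$ intervals. Each of them lies in a gap and has length between $\sigma_i/2$ and $\sigma_i$.

*Proof.* Write $\sigma=\sigma_i$. Cover a connected component of the free set by a minimal family of gaps, with left ends $t_1<\dots<t_l$. If $l=1$, use the gap itself. Otherwise, connectedness gives $t_{j+1}\le t_j+\sigma$, and minimality gives $t_{j+2}>t_j+\sigma$.

Cut the component at the points $(t_j+\sigma+t_{j+1})/2$ for $1\le j<l$. The $j$th part lies in the $j$th gap. An inner part has length $(t_{j+1}-t_{j-1})/2>\sigma/2$. The two outer parts have lengths $(\sigma+t_2-t_1)/2$ and $(\sigma+t_l-t_{l-1})/2$.

Over all components, there is at most one part per gap, and there are at most $2T_i/\sigma\le2h$ parts. ∎

Fix such a partition for each task, and call its intervals *pieces*. The pieces of a job $J$, shifted by its release time and listed from left to right, are $P_{J,1},\dots,P_{J,p}$. The first piece starts at the release time. Put $\pi_{J,j}=|P_{J,j}|/F_J$, so that $\sum_j\pi_{J,j}=1$.

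The *scale* of $J$ is the number $\eta=2^l$, with $l\in\mathbb Z$, such that $32\eta\le\sigma_J<64\eta$. Thus
$$16\eta\le|P_{J,j}|<64\eta,\qquad T_J<64h\eta,\qquad C_J\le\Delta\eta. \tag{2}$$
The *cells* of scale $\eta$ are the intervals $[l\eta,(l+1)\eta)$ with $l\in\mathbb Z$.

**Definition 4.** Two jobs belong to the same *group* if they have the same scale and the same number of pieces and, for every $j$, the left ends of their $j$th pieces lie in the same cell, as do the right ends.

The jobs of a group are released in a common cell, its *release cell*. Their pieces and the ends of these pieces lie in the $64h+1$ consecutive cells that begin with the release cell. We call the union of these cells the *span* of the group.

By (2), the left ends of a job's pieces lie in distinct cells, and so do the right ends. Given its scale and release cell, a group is therefore determined by two subsets of $64h+1$ cells. Hence the number of groups with a given scale and release cell is at most
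$$\Gamma=4^{64h+1}.$$
If every task has at most two operations, then $p\le 4$, and we may take $\Gamma=4(64h+1)^8$ instead.

### 4.2 The Two-stage Placement Algorithm

Each group is handled separately. Fix a group with scale $\eta$ and $p$ pieces. Let $[\alpha_j,\alpha_j+\eta)$ and $[\beta_j,\beta_j+\eta)$ be the cells that contain the left and right ends of the $j$th pieces. Put $H_j=[\alpha_j,\beta_j+\eta)$. This interval contains every $j$th piece of the group, and $|H_j|\le66\eta$.

Give job $J$ the weight $w_J=C_J/(\Delta\eta)$, which lies in $(0,1]$ by (2). On release, a job either takes one of its pieces or is *deferred*. Let $\chi_{J,j}=1$ if $J$ takes piece $j$ on release, and $\chi_{J,j}=0$ otherwise. Summing over the jobs of the group released so far, define
$$Z_j=\sum_J w_J(\chi_{J,j}-\pi_{J,j}),\qquad Y_j(t)=\sum_{J:\;t\in P_{J,j}}w_J\Big(\frac{\pi_{J,j}}4-\chi_{J,j}\Big),$$
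$$\Phi=\sum_{j=1}^p\Big(e^{Z_j}+\frac1{4\eta}\int_{H_j}e^{Y_j(t)}\,dt\Big).$$
A large $Z_j$ means that piece $j$ has been taken too often. A large $Y_j(t)$ means that it has been taken too rarely by the jobs whose $j$th piece contains $t$. Each $Y_j$ is a step function, so $\Phi$ is a finite sum.

**Definition 5.** The *two-stage algorithm* assigns compute windows as follows.

1. When a job is released, choose among its $p+1$ options one that minimizes the new value of $\Phi$. If the job takes a piece, that piece is its compute window.
2. At the end of the release cell, set $Z'_j=Z_j$ for all $j$, and process the deferred jobs one at a time. Assign job $J$ to an index $j$ with the least $Z'_j$, and add $w_J$ to $Z'_j$. If $P_{J,j}=[x,y)$, its compute window is $[x+\eta,y)$.

A deferred job waits at most $\eta$ time units, so its window is chosen in time. Every window has length at least $15\eta$, so the requirement on $\Delta$ in Sec. 3.1 holds. The algorithm uses no knowledge of future releases.

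### 4.3 Scheduling Analysis

**Lemma 5.** In every group, $\Phi\le35h$ at all times.

*Proof.* Initially $\Phi\le p(1+66/4)\le35h$. It suffices to show that every job has an option that does not increase $\Phi$.

Suppose the job takes piece $j$ with probability $\pi_{J,j}/2$ and is deferred with probability $1/2$. Fix $j$, and write $w=w_J$ and $\pi=\pi_{J,j}$. For $w\in[0,1]$ we have $e^w-1\le2w$ and $1-e^{-w}\ge w/2$.

In expectation, the term $e^{Z_j}$ is multiplied by
$$e^{-w\pi}\Big(1+\frac\pi2(e^w-1)\Big)\le e^{-w\pi}(1+w\pi)\le1 .$$
For $t\in P_{J,j}$, the term $e^{Y_j(t)}$ is multiplied in expectation by
$$e^{w\pi/4}\Big(1-\frac\pi2(1-e^{-w})\Big)\le e^{w\pi/4}\Big(1-\frac{w\pi}4\Big)\le1 .$$
For other $t$, it does not change. The expected value of $\Phi$ thus does not increase, so some option does not increase $\Phi$. ∎

From now on, $Z_j$, $Y_j$ and $\Phi$ denote the values at the end of stage 1, and $Z'_j$ denotes the value at the end of stage 2. A job is *assigned to* $j$ if it received index $j$ in either stage.

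**Lemma 6.** For every $j$,
$$\sum_{J\text{ assigned to }j}w_J-\sum_Jw_J\pi_{J,j}=Z'_j\le 1+e^{Z_j}.$$

*Proof.* The equality follows from the definitions. During stage 2, the sum of the $Z'_j$ equals minus the weight of the jobs not yet assigned. The least $Z'_j$ is therefore negative whenever a job is assigned, and it is below $1$ afterwards. Hence $Z'_j\le\max(Z_j,1)\le1+e^{Z_j}$. ∎

**Lemma 7.** The excess of a group of scale $\eta$ is at most $37h\Delta\eta$ in every interval $I=[a,b)$.

*Proof.* The excess is $\sum_jE_j$, where
$$E_j=\sum_{J\text{ assigned to }j}f_J(I)-\sum_J\frac{C_J}{F_J}\,|P_{J,j}\cap I| .$$
We claim that
$$E_j\le\Delta\eta\Big(1+e^{Z_j}+\frac1{4\eta}\int_{H_j}e^{Y_j(t)}\,dt\Big). \tag{3}$$
By Lemma 5, summing (3) over $j$ gives $\Delta\eta(p+\Phi)\le37h\Delta\eta$. It remains to prove (3).

**Case A: $b<\beta_j$ or $a\ge\alpha_j+3\eta$.** The window of a job assigned to $j$ starts before $\alpha_j+2\eta$ and ends no earlier than $\beta_j$. So it either ends after $b$, or starts more than $\eta\ge C_J/\Delta$ before $a$. In both situations $f_J(I)=0$. Hence $E_j\le0$, and (3) holds.

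**Case B: $b\ge\beta_j$ and $a<\alpha_j+3\eta$.** Let $o_J=|P_{J,j}\setminus I|$. At most $3\eta$ of the piece lies before $a$, and at most $\eta$ lies after $b$. Thus $o_J\le4\eta$.

Every job assigned to $j$ satisfies
$$f_J(I)\le C_J\Big(1-\chi_{J,j}\frac{o_J}{4\eta}\Big). \tag{4}$$
For a deferred job, this only says $f_J(I)\le C_J$. For any other job, the window is $P_{J,j}=[x,y)$. If $y>b$, then $f_J(I)=0$, and the right side of (4) is nonnegative. If $y\le b$, then $o_J\le(a-x)^+$, and (4) follows from $\Delta\ge C_J/(4\eta)$.

By (2), $C_J/F_J=C_J\pi_{J,j}/|P_{J,j}|\le C_J\pi_{J,j}/(16\eta)$. Every job of the group therefore satisfies
$$\frac{C_J}{F_J}|P_{J,j}\cap I|\ge C_J\pi_{J,j}\Big(1-\frac{o_J}{16\eta}\Big). \tag{5}$$
Substituting (4), (5) and $C_J=\Delta\eta\,w_J$, and using the equality in Lemma 6, we obtain
$$\frac{E_j}{\Delta\eta}\le Z'_j+\frac1{4\eta}\sum_Jw_J\,o_J\Big(\frac{\pi_{J,j}}4-\chi_{J,j}\Big)=Z'_j+\frac1{4\eta}\int_{H_j\setminus I}Y_j(t)\,dt .$$
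The inequality in Lemma 6 and $Y_j\le e^{Y_j}$ now give (3). ∎

**Lemma 8.** The excess of the set of all jobs is at most $700h^2\Gamma\Delta|I|$ in every interval $I=[a,b)$.

*Proof.* Consider a group of scale $\eta$ with positive excess. One of its jobs has positive forced demand. If $[x,y)$ is the piece assigned to that job, then $y\le b$ and $a<x+2\eta$. By (2), $|I|>14\eta$, and the span of the group meets $I$.

The span is not contained in $I$. Otherwise every job of the group would have $g_J(I)=C_J\ge f_J(I)$, and the excess would not be positive. Hence the span contains $a$ or $b$.

For each scale, this leaves at most $2(64h+1)\le130h$ release cells, and so at most $130h\Gamma$ groups. The scales below $|I|/14$ are powers of two, so they sum to at most $|I|/7$. By Lemma 7, the total excess is at most
$$130h\Gamma\cdot37h\Delta\cdot|I|/7\le700h^2\Gamma\Delta|I| .\qquad ∎$$

Lemmas 2 and 8 yield the main test.

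**Theorem 2.** Suppose that $V_i\le v<1$ for all $i$, and let $\kappa(v)=700h^2\Gamma$. The two-stage algorithm meets all deadlines if
$$\sum_i\frac{C_i}{F_i}\le m-64\big(m-1+\kappa(v)\big)\max_i\frac{C_i}{T_i-S_i}.$$
The subtracted term is $O_v(mU_{max})$. For read-write tasks, $\kappa(v)$ is polynomial in $1/(1-v)$.

**Discrete time.** Theorems 1 and 2 also hold in the discrete-time setting of [1], where all parameters and release times are integers. Round each compute window outward to integers. It stays inside its gap, and no forced demand increases.

Run stage 2 at the last integer instant of the release cell, when all jobs of the group are known. Operations started back to back at that instant end at an integer time no later than the start of the unrounded window. They therefore also end by the start of the rounded window.

## 5. Case Study

We now determine when $F=T$, that is, when the left side of the test in Theorem 2 charges nothing for I/O. The condition has the same form as Brown's criterion for complete sequences [14].

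**Lemma 9.** Let a task have slack $\sigma$ and operation lengths $s_1\le\dots\le s_q$. Then $F=T$ if and only if $s_j\le\sigma+s_1+\dots+s_{j-1}$ for every $j$.

*Proof.* If the inequalities hold, induction on $j$ shows that the gaps of the subsets of the first $j$ operations cover $[0,\sigma+s_1+\dots+s_j)$. If the $j$th inequality fails, no gap meets the nonempty interval $[\sigma+s_1+\dots+s_{j-1},\,s_j)\subseteq[0,T)$. ∎

**Read-write tasks.** Let the operation lengths be $R$ and $W$, and assume by symmetry that $R\le W$. The gaps start at $0\le R\le W\le R+W$, so
$$F=\sigma+2\min(R,\sigma)+\min(W-R,\sigma),\qquad \sigma=T-R-W .$$
Hence $F=T$ exactly when $2W\le T$ and $2R+W\le T$. Three special cases are shown below.

| Operations | $F/T$ | $F=T$ exactly when |
|---|---|---|
| one operation | $\min\{1,\,2(1-V)\}$ | $V\le1/2$ |
| $W=R$ | $\min\{1,\,3(1-V)\}$ | $V\le2/3$ |
| $W=2R$ | $\min\{1,\,4(1-V)\}$ | $V\le3/4$ |

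**Splitting a transfer.** With $q$ operations there are at most $2^q$ gaps, so $F=T$ requires $V\le1-2^{-q}$. By Lemma 9, this condition is sufficient when the lengths are in the ratio $1:2:\dots:2^{q-1}$. Thus the fewest calls of fixed length into which a transfer can be divided to obtain $F=T$ is $\lceil\log_2\frac1{1-V}\rceil$.

## 6. Evaluation of Tightness

Let $\mathcal S$ be a nonempty set of shapes. Its *light-task bound* is the supremum of the numbers $B$ with the following property: for some $u>0$, every task system with shapes in $\mathcal S$, with $U_{max}\le u$ and with $U_{sum}\le B$ is schedulable. Note that $F/T$ depends only on the shape.

**Theorem 3.** If all shapes in $\mathcal S$ have suspension ratio at most $v<1$, then the light-task bound of $\mathcal S$ is
$$m\cdot\inf_{\mathcal S}F/T .$$
This holds both for deterministic online schedulers and for clairvoyant schedulers.

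*Proof.* Let $\phi\ge1-v$ be the infimum. Then $U^*_{sum}\le U_{sum}/\phi$. If $B<m\phi$, the test of Theorem 2 therefore holds once $u$ is small enough.

If $B>m\phi$, choose a shape with $mF/T<B$. Release $n$ identical tasks of this shape together, each with $C=BT/n$. By Lemma 1, their first jobs can receive at most $mF<nC$ units of computation in a valid schedule. So the system is infeasible, and $U_{max}=B/n$ is arbitrarily small. ∎

The next result shows that an additive loss is needed even when $F_i=T_i$ for all tasks.

**Theorem 4.** For every $m$ and every $c<1$, there are infeasible task systems with harmonic periods, all $V_i\le1/2$, arbitrarily small $U_{max}$, and $U^*_{sum}=U_{sum}\le m-c\,U_{max}$.

*Proof.* Let $K,M\ge3$ be integers. Take $Km-2$ tasks with $C=1$, $T=K$ and no I/O. Add one long task with $T=2KM$, one operation of length $KM$, and $C=2M+3$. Release all tasks periodically from time $0$.

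The first long job spans $2M$ frames of length $K$. In each frame, the short tasks leave only two units of processor time. The long job's operation covers at least $M-1$ frames completely, so this job receives at most $2(M+1)<C$ units. The system is thus infeasible.

Finally,
$$U_{max}=\frac{2M+3}{2KM},\qquad U_{sum}=m-\frac{2M-3}{2M+3}\,U_{max}.$$
Taking $K$ and $M$ large completes the proof. ∎

It is also necessary to choose the placements at run time.

**Theorem 5.** Consider tasks with a common period $T$, each with one operation of length $VT$. Suppose each task reserves an interval for its operation at a fixed offset from its releases, and never computes in that interval. Then schedulability requires $U_{sum}\le m(1-V)$, whatever offsets the tasks are given.

*Proof.* If $\tau_i$ has offset $d_i$, release it at the times $lT-d_i$ for $l\ge1$. No task computes in any interval $[lT,lT+VT)$ with $l\ge 1$. The long-run capacity is therefore at most $m(1-V)$. ∎

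For one operation and $1/2\le V<1$, the light-task bound is $2m(1-V)$, which is twice this ceiling.

## 7. Conclusion

The flexible I/O placement of [1] keeps much of its power when I/O cannot be interrupted. For light tasks with suspension ratios bounded away from one, the cost is exactly the replacement of each period by the length of the free set. An online scheduler attains this bound up to a loss linear in $U_{max}$.

Our evaluation is analytical only. Theorem 1 has small constants, but $\kappa(v)$ in Theorem 2 is far too large for practical use, and we have not tried to optimize it. For fixed $v\ge 1/2$, the optimal loss lies between $\Omega(U_{max})$ and $O(mU_{max})$, and its dependence on $m$ is open. Contention for I/O devices remains outside the model.

## Appendix A. Proof of Lemma 2

Let $\mu=m-(m-1)\Delta$. By (1) and the hypotheses,
$$\sum_Jf_J(I)\le\mu|I|\quad\text{for every interval } I. \tag{6}$$

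Regard the computations as independent jobs with windows $[x_J,y_J)$. Suppose that $J$ is unfinished at $b=y_J$. Delete all jobs of lower priority than $J$. This does not affect the remaining jobs, and all of their windows end by $b$.

If a job is released and unfinished throughout $[t,t')$, then all processors are busy whenever it is not running. So if it runs for $c$ time units in $[t,t')$, the total computation there is at least
$$m(t'-t)-(m-1)c. \tag{7}$$

Let $X(t)$ be the total computation performed in $[t,b)$. Job $J$ runs for less than $C_J\le\Delta(b-x_J)$, so (7) gives $X(x_J)\ge\mu(b-x_J)$. Since $X$ is continuous, there is a least $a\in[0,x_J]$ with $X(a)\ge\mu(b-a)$. Put $I=[a,b)$.

Consider a job $K$ that has $x_K<a$ and is unfinished at $a$. Let it run for $c$ time units in $[x_K,a)$. By the choice of $a$, we have $X(x_K)-X(a)<\mu(a-x_K)$. Together with (7), this gives
$$(m-1)c>(m-1)\Delta(a-x_K).$$
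Hence $m>1$ and $c>\Delta(a-x_K)$. So $K$ has at most $f_K(I)$ computation left at $a$. The same bound is immediate for jobs that are finished by $a$ and for jobs with $x_K\ge a$.

Since $J$ still has computation left at $b$, we obtain
$$\mu|I|\le X(a)<\sum_Kf_K(I).$$
This contradicts (6). ∎
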